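# ON A METHOD FOR MINIMIZING A CONVEX FUNCTION IN UNKNOWN NON-SMOOTH COORDINATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In convex problems with few variables, high accuracy is cheap. However badly the problem is conditioned, the center of gravity method finds an $\varepsilon$-solution in dimension $d$ after
$$O\big(d\log(1/\varepsilon)\big) \tag{1}$$
oracle calls, and this estimate is optimal [4]. The dependence on $\varepsilon$ remains polylogarithmic for the ellipsoid method, for variants that use only values or comparisons [5, 6], and for star-convex functions [7]. All these methods cut with hyperplanes. They therefore need to know the coordinates in which the objective is convex or star-convex.

Pasechnyuk and Stonyakin [1] analysed a different scheme, proposed by Yu. E. Nesterov. It halves a square by solving one-dimensional problems on axis-parallel segments. For a smooth convex function it needs $O(\log^2(1/\varepsilon))$ function values, while for a non-smooth one it can fail. A nested version for the cube is given in [2], and related box-splitting schemes are studied in [3].

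The halving scheme has a property that cutting-plane methods lack. Its cuts stay valid if each variable is replaced by an unknown smooth function of itself with positive derivative, although the objective then ceases to be convex. This suggests the question studied here: *for which unknown changes of variables does a complexity bound polynomial in $\log(1/\varepsilon)$ survive?*

Functions $f=h\circ c$ with convex $h$ and unknown $c$ are called *hidden convex*. They were considered by Nesterov and Polyak [8], and they arise in control, reinforcement learning and revenue management [9]. The known general estimates are $\widetilde O(\varepsilon^{-1})$ for smooth $f$ and $\widetilde O(\varepsilon^{-3})$ for weakly convex $f$ [9, 10]; see [11] for a stronger oracle. The linear rates of gradient and direct search methods [9, 12, 13] require smoothness and strong convexity, and depend polynomially on the condition number. If $c$ is merely bi-Lipschitz, then $f$ need not be weakly convex, and none of these estimates applies.

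The main result of this paper is that **no smoothness of the change of variables is needed**. Let $c$ be an arbitrary bi-Lipschitz or quasisymmetric map. Then $O(\log^d(1/\varepsilon))$ comparisons of function values suffice to minimize a Lipschitz function $h\circ c$ globally (Theorem 1). The map may even be non-injective, provided it is Lipschitz and covers at a linear rate. In that case $d$ is the number of hidden variables. For two variables, the bound of [1] thus extends to non-smooth functions whose valleys may wind around the minimizer infinitely often (Example 1).

The exponent $d$ is optimal, even for randomized methods that know $h$ and see all derivatives of $f$ (Theorem 2). The bound on the distortion of $c$ cannot be dropped either. Under the one-sided condition of [9], the complexity in the plane is $1/\varepsilon$ up to logarithmic factors (Theorem 3). In fixed dimension this gives the following picture.

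| Unknown change of variables | Oracle complexity |
|---|---|
| affine | $\Theta(\log(1/\varepsilon))$, see (1) |
| bi-Lipschitz or quasisymmetric | $\Theta(\log^d(1/\varepsilon))$, Theorems 1 and 2 |
| only $c^{-1}$ is Lipschitz, $d=2$ | $\widetilde\Theta(1/\varepsilon)$, Theorem 3 |

Several ideas used below have earlier sources. Alternating long steps with local descents to the bottom of a valley goes back to the ravine method of Gelfand and Tsetlin [14]. Theorem 2 combines the nested intervals of [4] with nested searches of the kind used for Tarski fixed points [15, 16]. Theorem 3 adapts hidden paths [17, 18] and flow trapping [18, 19].

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $B_X(x,r)=X\cap B(x,r)$. An $\varepsilon$-solution is a point $x$ with $f(x)-\min f\le\varepsilon$.

## 2. Description of the method

Let $X\subset\mathbb R^m$ be a known compact set of diameter $R$, for example a cube. Consider the problem
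$$f(x)=h(c(x))\to\min_{x\in X}, \tag{2}$$
where $c$ maps $X$ onto a convex set $U\subset\mathbb R^d$ and $h:U\to\mathbb R$ is convex. We know neither $h$, nor $c$, nor $U$. We can only compare the values of $f$ at two points of $X$. The map $c$ is assumed to satisfy one of two conditions.

**(A)** The map $c$ is *$\kappa$-regular*, $\kappa\ge1$. This means that for some $\mu>0$, all $x,y\in X$ and all $r>0$,
$$\|c(x)-c(y)\|\le\kappa\mu\|x-y\|,\qquad U\cap B(c(x),\mu r)\subset c(B_X(x,r)).$$
Such maps are also called Lipschitz quotients [20]. The injective ones are exactly the bi-Lipschitz maps of distortion at most $\kappa$.

**(B)** The set $X$ is convex and $c$ is a *quasisymmetric* homeomorphism [21]. This means that for an increasing function $\omega$ with $\omega(0+)=0$,
$$\|x-y\|\le t\|x-z\|\quad\Longrightarrow\quad\|c(x)-c(y)\|\le\omega(t)\|c(x)-c(z)\|.$$
Here neither $c$ nor $c^{-1}$ has to be Lipschitz.

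In both cases the image of a ball is comparable to a ball. We will use this only in the following form.

**Lemma 1.** *Under (A) or (B) there are numbers $K\ge4$ and $0<\eta\le1/6$, depending only on $\kappa$ or $\omega$, and a function $\rho(x,r)>0$ such that for all $x\in X$, $0<r\le R$ and $y\in B_X(x,10r)$,*
$$U\cap B(c(x),\rho(x,r))\subset c(B_X(x,r)), \tag{3}$$
$$\|c(y)-c(x)\|\le K\rho(x,r), \tag{4}$$
$$\rho(y,2\eta r)\le\frac{\rho(x,r)}{4K^2}. \tag{5}$$
*Any smaller $\eta$ is also admissible. In case (A) one can take $\eta=1/(800\kappa^2)$.*

*Proof.* In case (A), put $\rho(x,r)=\mu r$ and $K=10\kappa$.

In case (B), put $K=\max\{4,2\omega(21)\}$ and
$$\rho(x,r)=\tfrac12\min\{\|c(z)-c(x)\|:\ z\in X,\ \|z-x\|\ge r/2\}.$$
The minimum is over a non-empty set because $r\le R$. Inclusion (3) follows from the definition. Quasisymmetry gives (4), even for $\|y-x\|\le10.5r$. Since $X$ is convex, it contains points $z_1,z_2$ at distances $\eta r$ and $r/2$ from $y$. Then
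$$2\rho(y,2\eta r)\le\|c(z_1)-c(y)\|\le\omega(2\eta)\|c(z_2)-c(y)\|\le2K\omega(2\eta)\rho(x,r).$$
So (5) holds whenever $\omega(2\eta)\le1/(4K^3)$. ∎

The method has two parameters, $\eta$ and a final radius $\delta>0$. It consists of procedures $S_j(x,r)$, $j=0,\dots,d$, each of which returns a point of $X$. The procedure $S_0(x,r)$ returns $x$. For $j\ge1$, the procedure $S_j(x,r)$ starts from $y=x$, $s=r$ and repeats the following iteration.

1. If $s\le\delta$, return $y$.
2. Choose a maximal set $Z\subset B_X(y,2s)$ whose points are more than $\eta s$ apart. Every point of $B_X(y,2s)$ is then within $\eta s$ of $Z$.
3. For each $z\in Z$, solve an auxiliary problem by running $S_{j-1}(z,\eta s)$.
4. Replace $y$ by the best point among $y$ and the points just returned. Replace $s$ by $s/2$.

The output of the method is $S_d(x_0,R)$, where $x_0\in X$ is arbitrary.

As in [1], each iteration halves the size of the search region. The auxiliary problems, however, are posed on small balls instead of segments, since a non-smooth change of variables does not preserve segments.

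## 3. Justification of the convergence rate estimate

It is not obvious that $d$ levels of recursion are enough, because the auxiliary problems have as many variables as the original one. What changes from level to level is the dimension of the target.

At the top level the target is a single point, the minimizer. Suppose that an iteration ends far from it. In the hidden coordinates, the segment from the minimizer to the new point consists of better points, and an auxiliary search should have found this segment. Likewise, a search that loses track of a segment has overlooked a triangle, and so on. After $d$ such steps the target has full dimension, and a finite net cannot miss it.

**Theorem 1.** *Let the function $f$ in (2) be $L$-Lipschitz, let $c$ satisfy (A) or (B), and let $\eta$ be as in Lemma 1. For $0<\varepsilon\le LR$ put*
$$n=d+\left\lceil\log_2\frac{LR}{\varepsilon}\right\rceil,\qquad\delta=2^{-n}R.$$
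*Then $S_d(x_0,R)$ is an $\varepsilon$-solution. It is computed with at most*
$$2\,(1+4/\eta)^{md}\,n^d$$
*comparisons. In case (A) this number is at most $2(57\kappa)^{2md}n^d$.*

*Proof.*

**1.** Comparing volumes gives $|Z|\le P:=(1+4/\eta)^m$. Each procedure makes at most $n$ iterations. Hence the number $N_j$ of comparisons in $S_j$ satisfies $N_0=0$ and $N_j\le nP(N_{j-1}+1)$. This gives $N_d\le2(nP)^d$.

All iterates of $S_j(x,r)$ lie in $B_X(x,6r)$. Indeed, if this holds for $S_{j-1}$, then one iteration of $S_j$ moves $y$ by at most
$$2s+6\eta s\le3s, \tag{6}$$
and the successive values of $s$ sum to at most $2r$.

**2.** By a *$k$-disc* we mean a closed ball in a $k$-dimensional affine subspace of $\mathbb R^d$. A $0$-disc of any radius is a point. We prove the following statement by induction on $j$.

*Let $\Delta\subset U$ be a $(d-j)$-disc with center $o\in c(B_X(x,r))$ and radius at least $4K\rho(x,r)$. If $h\le t$ on $\Delta$, then*
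$$f(S_j(x,r))\le t+2^jL\delta. \tag{7}$$

The theorem follows on taking $j=d$, $r=R$ and $\Delta=\{c(x_*)\}$, where $x_*$ is a minimizer.

Write $\rho_0=\rho(x,r)$. If $j=0$, then $\Delta$ is a full-dimensional ball, and $\|c(x)-o\|\le K\rho_0$ by (4). Thus $c(x)\in\Delta$ and $f(x)\le t$.

**3.** Let $j\ge1$ and suppose that (7) is false. The values at the iterates do not increase, so every iterate $y$ satisfies
$$f(y)>t+2^jL\delta. \tag{8}$$
Consider the property
$$c(B_X(y,s))\cap\Delta\ne\varnothing. \tag{9}$$
It holds at the start. It cannot hold at the end, since there $s\le\delta$ and (9) would give $f(y)\le t+L\delta$. Hence some iteration passes from a pair $(y,s)$ that satisfies (9) to a pair $(y',s/2)$ that does not.

Choose $q\in B_X(y,s)$ with $p:=c(q)\in\Delta$, and put $u=c(y')$. By step 1, the points $q$ and $y'$ lie in $B_X(x,7r)$. By (4), the points $o,p,u$ are all within $K\rho_0$ of $c(x)$. Their mutual distances are therefore at most $2K\rho_0$.

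The orthogonal projection of $u$ onto the affine hull of $\Delta$ is within $2K\rho_0$ of $o$, so it belongs to $\Delta$. Let $H$ be the distance from $u$ to this projection. Since (9) fails for $(y',s/2)$, inclusion (3) gives
$$H>\rho(y',s/2). \tag{10}$$

**4.** Let $\Delta'$ be the $(d-j+1)$-disc in the affine hull of $\Delta\cup\{u\}$ with center
$$o'=p+\frac{u-p}{K}$$
and radius $H/K$. We show that
$$\Delta'\subset U,\qquad h\le\frac{t+f(y')}{2}\ \text{ on }\Delta'. \tag{11}$$

Write a point of $\Delta'$ as $o'+v+\tau(u-p)$, where $v$ is parallel to $\Delta$. The component of $v+\tau(u-p)$ orthogonal to $\Delta$ has length $|\tau|H$, so $|\tau|\le1/K$. Since $H\le\|u-p\|\le2K\rho_0$, we also have
$$\|v\|\le\frac HK+\frac{\|u-p\|}{K}\le4\rho_0.$$
Put $\lambda=1/K+\tau\in[0,1/2]$. Our point equals
$$\lambda u+(1-\lambda)p',\qquad p'=p+\frac{v}{1-\lambda}.$$
Here $\|p'-o\|\le2K\rho_0+8\rho_0\le4K\rho_0$, so $p'\in\Delta$. By convexity the point lies in $U$, and the value of $h$ there is at most $\lambda f(y')+(1-\lambda)t$. As $f(y')>t$ and $\lambda\le1/2$, this proves (11).

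**5.** By (6), $\|y'-q\|\le4s$. Inequality (4) for the pair $(q,s)$ gives
$$\|o'-p\|=\|u-p\|/K\le\rho(q,s).$$
By (3), $o'=c(q')$ for some $q'\in B_X(q,s)\subset B_X(y,2s)$. The net of the iteration under consideration contains a point $z$ with $\|z-q'\|\le\eta s$. Thus $o'\in c(B_X(z,\eta s))$.

Moreover, $\|z-y'\|\le2s+3s=10\cdot(s/2)$. Hence (5) and (10) give
$$4K\rho(z,\eta s)\le\frac{\rho(y',s/2)}{K}<\frac HK.$$
So the induction hypothesis applies to $S_{j-1}(z,\eta s)$ and the disc $\Delta'$.

**6.** The point $y'$ is at least as good as the output of this auxiliary procedure. By (11),
$$f(y')\le f(S_{j-1}(z,\eta s))\le\frac{t+f(y')}{2}+2^{j-1}L\delta.$$
Thus $f(y')\le t+2^jL\delta$, which contradicts (8). ∎

**Remark 1.** Errors in the function values do not accumulate over the iterations. Suppose the method compares the values of a function $\tilde f$ with $|\tilde f-f|\le\nu$. Replace (7) by
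$$\tilde f(S_j(x,r))\le t+e_j,\qquad e_j=2^j(L\delta+2\nu)-\nu.$$
Steps 2–5 remain valid because $e_j\ge L\delta+\nu$. Step 6 gives $\tilde f(y')\le t+2e_{j-1}+\nu=t+e_j$. So the output has error at most $2^d(L\delta+2\nu)$ in terms of $f$.

**Remark 2.** One need not know $L$, $\kappa$, $\omega$ or $\varepsilon$. For each $i\ge3$, devote a fraction $2^{-i}$ of the comparisons to runs with $\eta=2^{-i}$ and $n=1,2,4,\dots$, and keep the best output. One of these values of $\eta$ is admissible, and the cost bounds for its runs form a geometric progression. After $N$ comparisons the error is therefore at most
$$C_1LR\exp(-C_2N^{1/d}),$$
where $C_1,C_2>0$ depend only on $m$, $d$ and $\kappa$ or $\omega$. The iterates do not change if $f$ is composed with a strictly increasing function.

**Example 1.** Let $X=U$ be the unit disc in the complex plane, and let
$$c(z)=ze^{i\ln|z|},\quad c(0)=0,\qquad h(u)=\max\{|\operatorname{Im}u|,\ w|\operatorname{Re}u|\},$$
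where $0<w<e^{-\pi/2}$. The map $c$ is bi-Lipschitz with distortion less than $3$, and the valley of $f=h\circ c$ is a double logarithmic spiral. On the positive real axis,
$$f(r)=r\max\{|\sin\ln r|,\ w|\cos\ln r|\}.$$
This function has infinitely many local minima, so golden section search on a segment is not applicable. Theorem 1 gives $O(\log^2(1/\varepsilon))$ comparisons, uniformly in $w$.

## 4. On the optimality of the estimate

We now show that all $d$ levels of nesting are necessary, even with a much stronger oracle. An oracle is *local* if its answer at $x$ depends only on the germ of $f$ at $x$, that is, on the restriction of $f$ to an arbitrarily small neighbourhood of $x$. This covers values, subgradients and derivatives of all orders. In lower bounds we may assume that the oracle returns the germ itself.

**Theorem 2.** *Let $X=U=[-1,1]^d$, let $1<\kappa\le2$, and let $n\ge1$ be an integer. There exist a convex function $h$, a family of $\kappa$-regular diffeomorphisms $c$ of the cube for which $h\circ c$ is $2$-Lipschitz, and a number $\varepsilon_n>0$ with*
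$$\ln\frac1{\varepsilon_n}\le Cd^2n\left(d+\ln\frac1{\kappa-1}\right),$$
*where $C$ is an absolute constant, such that the following holds. A randomized method with a local oracle that finds an $\varepsilon_n$-solution with probability at least $1/2$ for every $c$ in the family makes at least*
$$\tfrac12(n/2)^d-1$$
*queries in the worst case. In particular, for fixed $d$ and $\kappa$ it needs $\Omega(\log^d(1/\varepsilon))$ queries.*

*Proof.* The function $h$ will hide $c_j$ until $c_1,\dots,c_{j-1}$ are nearly zero. The zero of $c_j$ will be buried under $n$ random layers, which must be uncovered again whenever $x_{j+1},\dots,x_d$ change appreciably.

**1. Construction.** Put $\gamma=(\kappa-1)2^{-d-5}$ and $\tau_{d+1}=1$. For $j=d,\dots,1$ put
$$a_j=\frac{\tau_{j+1}}{6n^d},\qquad b_{j,l}=\gamma^{2l}a_j\quad(1\le l\le n),\qquad\tau_j=\frac{b_{j,n}}4.$$
Let $w_1=1$ and $w_{j+1}=w_j\tau_j/2$, and define
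$$h(u)=\max_{1\le j\le d}w_j|u_j|,\qquad\varepsilon_n=w_{d+1}.$$
Since $\tau_j/\tau_{j+1}=\gamma^{2n}/(24n^d)$, the stated bound on $\varepsilon_n$ holds.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and satisfies $|\chi'|\le3$. When $j$ is fixed, we write $a=a_j$, $b_l=b_{j,l}$ and $y=y(x)=(x_{j+1},\dots,x_d)$. The $l$-th *layer* of level $j$ is the random function
$$\xi_l(y)=\sum_{z\in\mathbb Z^{d-j}}\theta_{j,l,z}\prod_i\chi(y_i/a-z_i).$$
All coefficients $\theta_{j,l,z}$ are independent and uniform on $[-2^{-d},2^{-d}]$. For $j=d$ a layer is a single coefficient, and distances between empty vectors are taken to be zero. Define
$$t_l(x)=x_j-\sum_{k<l}\gamma b_k\xi_k(y),\qquad c_j(x)=x_j-\sum_{l=1}^n\gamma b_l\,\xi_l(y)\,\chi\!\left(\frac{t_l(x)}{b_l}\right). \tag{12}$$

**2. Regularity.** At most $2^d$ terms of $\xi_l$ are non-zero at any point. Hence $|\xi_l|\le1$ and $\|\nabla\xi_l\|_1\le3d/a$. It follows that
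$$\sum_l\gamma b_l\|\nabla\xi_l\|_1\le6d\gamma^3\le\gamma,\qquad\|\nabla t_l\|_1\le2.$$
Also $|t_k-t_l|\le2\gamma b_l$ for $k>l$, so
$$|t_l(x)|\ge b_l/2\quad\Longrightarrow\quad|t_k(x)|>b_k\ \text{ for all }k>l. \tag{13}$$
Thus at any point $\chi'(t_l/b_l)\ne0$ for at most one $l$. This gives $\|\nabla(c_j-x_j)\|_1\le\gamma+6\gamma$, and
$$\|Dc-I\|\le7\gamma\sqrt d\le(\kappa-1)/9.$$
So $c$ is bi-Lipschitz with distortion at most $\kappa$, and $f=h\circ c$ is $2$-Lipschitz.

The function $c_j$ depends only on $x_j,\dots,x_d$, increases in $x_j$, and equals $x_j$ for $|x_j|\ge b_1$. Hence $c$ maps the cube onto itself, and $\min f=0$.

**3. Pioneers.** Fix the random bits of the method and count its output as one more query. Let $T$ bound the total number of queries. We may assume $T\le n^d$.

A query $x$ *reaches level $j$*, where $1\le j\le d+1$, if $|c_i(x)|\le\tau_i$ for all $i<j$. Every $\varepsilon_n$-solution reaches level $d+1$. If $x$ reaches level $j$ but not level $j+1$, then $w_j|c_j(x)|>2w_{j+1}$, whereas $w_i|c_i|\le w_{j+1}$ for $i>j$. In all cases, therefore, the germ of $f$ at $x$ is determined by the germs of $c_j$ for the levels $j\le d$ that $x$ reaches.

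Call a query $x$ a *$j$-pioneer* if it reaches level $j$ and
$$\max_{i\ge j}|x_i-e_i|>\tau_j$$
for every earlier $j$-pioneer $e$. For $j=d+1$, only the first query reaching that level is a pioneer. Each query that reaches level $j$ is within $\tau_j$, in the coordinates $i\ge j$, of a $j$-pioneer that comes no later. We *attach* it to such a pioneer. Let $P_j$ be the number of $j$-pioneers, so that $P_1\le T$.

**4. Revealing the coefficients.** When a $j$-pioneer $e$ appears, with $j\le d$, we go through $l=1,\dots,n$ as follows. If $|t_l(e)|>2b_l$, we stop. Otherwise we *open* layer $l$ by revealing all $\theta_{j,l,z}$ with $\|az-y(e)\|_\infty\le2a$, and pass to $l+1$. Each test uses only the layers already opened at $e$.

These coefficients determine the germ of $c_j$ at every query $x$ attached to $e$. Indeed, the opened layers are known near $y(x)$, because $\tau_j<a$. If we stopped at $l$, then
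$$|t_l(x)|>2b_l-2\tau_j>b_l.$$
By (13), the terms of (12) with indices $l,\dots,n$ then vanish near $x$.

We process the levels of each query in increasing order. By step 3, the oracle's answers and all our decisions are then functions of the revealed coefficients. So at every moment the unrevealed coefficients are still independent and uniform.

Next, *if $x$ reaches level $j+1$, then all $n$ layers were opened at its $j$-pioneer.* Otherwise there is a least $l$ with $|t_l(x)|>b_l/2$. The earlier cutoffs in (12) equal $1$, and the later ones vanish by (13). Hence $|c_j(x)|\ge|t_l(x)|-\gamma b_l>\tau_j$, a contradiction.

**5. Fresh openings are rare.** An opening of layer $l$ at $e$ is *fresh* if that layer was not opened at an earlier $j$-pioneer $e'$ with $\|y(e')-y(e)\|_\infty\le3a$. Let $F_j$ be the number of fresh openings of level $j$.

Just before a fresh opening, the coefficient at the grid node nearest to $y(e)$ is unrevealed. It enters $\xi_l(y(e))$ with weight $1$. Suppose $l<n$. Given the past and all the other coefficients, $t_{l+1}(e)$ is uniform on an interval of length $2^{1-d}\gamma b_l$. So the next layer is opened with conditional probability at most
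$$\frac{4b_{l+1}}{2^{1-d}\gamma b_l}=2^{d+1}\gamma\le\frac12.$$
The conditional expected number of fresh openings at one pioneer is thus at most $2$. Therefore
$$\mathbb EF_j\le2\,\mathbb EP_j. \tag{14}$$

**6. Many fresh openings are needed.** Let $x$ be a $(j+1)$-pioneer and fix $l$. By step 4, layer $l$ was opened at the $j$-pioneer of $x$. If that opening was not fresh, move to an earlier opening of the same layer within distance $3a$, and repeat. We arrive at a fresh opening of layer $l$ at a point $e$ with
$$\|y(e)-y(x)\|_\infty\le3aT\le\tau_{j+1}/2.$$
Distinct $(j+1)$-pioneers are more than $\tau_{j+1}$ apart in these coordinates, so they lead to distinct fresh openings. Hence $nP_{j+1}\le F_j$.

Together with (14), this gives $\mathbb EP_{d+1}\le(2/n)^dT$. The method can succeed only if $P_{d+1}\ge1$. Averaging over its random bits, we obtain $T\ge\frac12(n/2)^d$. ∎

**Remark 3.** The bound $\Omega(\log^d(1/\varepsilon))$ also holds when $f$ has a Lipschitz gradient, as in [1]. Convolve $h$ with a smooth probability density supported in $[-\varepsilon_n/4,\varepsilon_n/4]^d$. The hidden terms in step 3 are dominated by a margin greater than $\varepsilon_n$, so they stay hidden. An $(\varepsilon_n/2)$-solution of the new problem is an $\varepsilon_n$-solution of the old one. For fixed $d$ and $\kappa$, the second derivatives of the new function are at most $e^{O(n)}$. Dividing by this bound changes $\log(1/\varepsilon_n)$ by only $O(n)$.

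**Remark 4.** For $n=4$ and $\kappa=2$, Theorem 2 requires $2^{d-1}-1$ queries with $\log(1/\varepsilon)=O(d^3)$. So no method for this class is polynomial in both $d$ and $\log(1/\varepsilon)$.

## 5. On changes of variables with unbounded distortion

### 5.1. Statement of the problem

The definition of hidden convexity in [9] bounds the distortion from one side only. After rescaling $U$, it asks that $c$ be a bijection onto a convex set $U$ with
$$\|c(x)-c(y)\|\ge\|x-y\|. \tag{15}$$
The known estimates depend on a bound $D$ for the diameter of $U$. It is natural to ask whether (15) alone suffices for Theorem 1. It does not, already for two variables.

**Theorem 3.** *Let $X$ be the unit square. Consider $L$-Lipschitz functions $f=h\circ c$, where $c$ satisfies (15), $U\subset\mathbb R^2$ and $\operatorname{diam}U\le D$.*

1. *For $\varepsilon\le LD/2$, a $2\varepsilon$-solution can be found from $O\big(\frac{LD}\varepsilon\log^2\frac{LD}\varepsilon\big)$ function values.*
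2. *Let $L$ and $D$ be sufficiently large absolute constants. Every randomized method with a local oracle that finds an $\varepsilon$-solution with probability at least $1/2$ needs $\Omega\big(\varepsilon^{-1}\log^{-3}(1/\varepsilon)\big)$ queries.*

### 5.2. Proof of the upper bound

We adapt the parallel trap of Hollender and Zampetakis [19] to non-smooth functions.

**1.** We maintain a rectangle $Q\subset X$, a point $x\in Q$ and a number $\sigma\le\varepsilon/D\le L$ such that
$$f(y)>f(x)-\sigma\|y-x\|\quad\text{for all }y\in\Gamma. \tag{16}$$
Here $\Gamma$ is the boundary of $Q$ relative to $X$. Initially $Q=X$, $\sigma=0$ and $\Gamma=\varnothing$.

Condition (16) implies that $Q$ contains an $\varepsilon$-solution. To see this, let $y$ minimize $f$ on the non-empty compact set
$$A=\{y\in Q:\ f(y)\le f(x)-(\varepsilon/D)\|y-x\|\},$$
which does not meet $\Gamma$. Suppose that $f(y)>f(x_*)+\varepsilon$. The points $y_\lambda=c^{-1}((1-\lambda)c(y)+\lambda c(x_*))$ satisfy
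$$\|y_\lambda-y\|\le\lambda D,\qquad f(y_\lambda)<f(y)-\lambda\varepsilon.$$
For small $\lambda>0$ they belong to $A$, which contradicts the choice of $y$.

**2.** Let $r$ be the longer side of $Q$. Draw the two segments that cut this side into three equal parts. Evaluate $f$ on them along a grid of step at most $\beta r$, where $\beta$ is chosen below.

Let $x'$ be the best point among $x$ and those grid points $z$ for which $f(z)\le f(x)-\sigma\|z-x\|$. By the triangle inequality, (16) holds for $x'$ on the old boundary. By the same inequality and the choice of $x'$, every grid point satisfies
$$f(z)\ge f(x')-\sigma\|z-x'\|.$$

Cut $Q$ along the segment farther from $x'$, and keep the two thirds that contain $x'$. Every point $y$ of this segment has $\|y-x'\|\ge r/6$, so
$$f(y)\ge f(x')-\sigma\|y-x'\|-2L\beta r>f(x')-(\sigma+13L\beta)\|y-x'\|.$$
Thus (16) is restored with $\sigma+13L\beta$ in place of $\sigma$.

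**3.** After $k=O(\log(LD/\varepsilon))$ steps, the diameter of $Q$ is at most $\varepsilon/L$. By step 1, the point $x$ is then a $2\varepsilon$-solution. The choice $\beta=\varepsilon/(13kLD)$ keeps $\sigma\le\varepsilon/D$ throughout. The total cost is $O(k/\beta)$. ∎

### 5.3. Proof of the lower bound

It is enough to work on the right triangle $\Lambda=\{(s,t):|t|\le s\le1\}$. A fixed piecewise affine homeomorphism transfers the result to the square.

**1. The functions.** Let $w=2^{-n}$ with $n\ge1$. Let $\varphi:[0,1]\to\mathbb R$ be $\frac14$-Lipschitz with $\varphi(0)=0$. Put
$$F(s,t)=\min\{2|t|-ws,\ ws\},\qquad f(s,t)=F(s,t-\varphi(s)).$$
The function $f$ is $3$-Lipschitz and $\min f=-w$. It decreases towards the origin, except in a narrow valley along the graph of $\varphi$.

To show that $f$ is hidden convex, let $U$ be the trapezoid with vertices $(0,\pm1/2)$ and $(1,\pm1)$. The segments from the origin to $(1,0)$ and $(1,\pm1)$ split it into four triangles. Let $\Psi:U\to\Lambda$ be linear on each triangle, with
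$$(1,0)\mapsto(1,0),\qquad(1,\pm1)\mapsto(1,\pm w),\qquad(0,\pm\tfrac12)\mapsto(1,\pm1).$$
This is a homeomorphism whose Lipschitz constant is bounded independently of $w$. The function $F\circ\Psi$ is linear on each triangle, and its values at the vertices show that
$$F(\Psi(u))=w(2|u_2|-u_1).$$
This function is convex.

Next put $\Phi(0,0)=(0,0)$ and
$$\Phi(s,t)=\big(s,\ t+\varphi(s)\min\{1,\,2-2|t|/s\}\big).$$
The second component has $t$-derivative in $[1/2,3/2]$ and $s$-derivative at most $3/4$ in absolute value. It equals $t$ for $|t|=s$, and $t+\varphi(s)$ for $|t|\le ws$. Hence $\Phi$ is a bi-Lipschitz homeomorphism of $\Lambda$, and $f\circ\Phi=F$. So we can take for $c$ a constant multiple of $(\Phi\circ\Psi)^{-1}$, and then (15) holds with an absolute constant $D$.

**2. The random valley.** As in [18], we make the path unpredictable at every scale. Put
$$\varphi=\frac1{8n}\sum_{l=1}^n2^{-l}\zeta_l.$$
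Here $\zeta_l$ is piecewise linear with nodes at the multiples of $2^{-l}$, and $\zeta_l(0)=0$. All other nodal values are independent and uniform on $[-1,1]$. Then $|\varphi'|\le1/4$.

Call a query $(s,t)$ a *hit* if $|t-\varphi(s)|\le w$. Near any other query, $f$ coincides with the function $ws$. A $(w/2)$-solution is a hit with $s\ge1/2$.

Let $a$ be a multiple of $2^{-l}$. Let $(s,t)$ be a point with $s\ge a+2^{-l}$ that is determined by $\varphi|_{[0,a]}$. This restriction does not involve the values of $\zeta_l$ at the nodes beyond $a$. One of these values enters $\zeta_l(s)$ with weight at least $1/2$. Therefore
$$\mathbb P\big((s,t)\text{ is a hit}\big)\le16nw2^l. \tag{17}$$

**3. Jumps.** Fix the random bits of a method with at most $T$ queries, including its output. The largest abscissa of a hit found so far starts at $0$ and grows by jumps. The jumps shorter than $2w$ have total length at most $2wT$.

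For any other jump, from $s'$ to $s''$, choose $1\le l\le n$ with $2^{1-l}\le s''-s'<2^{2-l}$. Let $a$ be the least multiple of $2^{-l}$ exceeding $s'$. The jump is made by the first hit with abscissa at least $a$, and $s''$ lies in the window
$$W_{l,a}=[a+2^{-l},\ a+4\cdot2^{-l}).$$
We say that the jump *uses* the pair $(l,a)$. Different jumps use different pairs.

Put $M_l=2^{-l}/(512n^2w)$. Call $(l,a)$ *crowded* if more than $M_l$ queries have abscissas in $W_{l,a}$. For a given $l$, an abscissa lies in at most three windows. So there are at most $3T/M_l$ crowded pairs with this $l$.

**4. Pairs that are not crowded.** Fix $(l,a)$. Consider a modified run in which queries with $s<a$ are answered correctly, and all other queries are answered with the germ of $ws$. Its queries are determined by $\varphi|_{[0,a]}$. They coincide with the true queries up to and including the first hit with abscissa at least $a$.

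If $(l,a)$ is used and is not crowded, then one of the first $\lfloor M_l\rfloor$ modified queries in the window is a hit. By (17), this has probability at most $1/(32n)$.

There are at most $2^l$ values of $a$. The expected total length of the jumps is therefore at most
$$2wT+\sum_{l=1}^n4\cdot2^{-l}\left(\frac{3T}{M_l}+\frac{2^l}{32n}\right)\le6146\,n^3wT+\frac18.$$
If the method finds a $(w/2)$-solution with probability at least $1/2$, this expectation, averaged over the random bits, is at least $1/4$. Hence $T=\Omega(1/(n^3w))$. ∎

**Remark 5.** The maps in this construction are bi-Lipschitz with distortion $\kappa=O(1/w)$. So the constant in Theorem 1 must grow at least like a power of $\kappa$.

## 6. On applying the method to problems with constraints and noise

In this section $m$, $d$ and the distortion of $c$ are fixed.

### 6.1. Functional constraints

Consider the feasible problem
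$$f(x)\to\min,\qquad x\in X,\quad g_i(x)\le0\quad(i=1,\dots,k),$$
with optimal value $f_*$. Suppose that all these functions are $L$-Lipschitz and become convex after one common change of variables satisfying (A) or (B). Then the penalty function
$$f+\lambda\max\{0,g_1,\dots,g_k\},\qquad\lambda=1+LR/\varepsilon,$$
has the form (2), with Lipschitz constant $(1+\lambda)L$. Its minimum is at most $f_*$. So its $\varepsilon$-solution $x$ satisfies $f(x)\le f_*+\varepsilon$ and $\lambda g_i(x)\le LR+\varepsilon$, that is, $g_i(x)\le\varepsilon$.

The Lipschitz constant enters Theorem 1 only under the logarithm. Hence $O(\log^d(LR/\varepsilon))$ evaluations of the objective and the constraints suffice, without Slater's condition. For comparison, the estimate of [10] is $\widetilde O(\varepsilon^{-3})$. It is dimension-free, and assumes (15) and weak convexity.

### 6.2. Noisy values

Suppose that the values of $f$ are observed with independent, centered, $\sigma$-sub-Gaussian errors. Run the method with the parameters for accuracy $\varepsilon/2$. It visits $N=O(\log^d(LR/\varepsilon))$ points.

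Put $\nu=2^{-d-2}\varepsilon$. At each new point, store the mean of $O(1+\sigma^2\nu^{-2}\log(N/\alpha))$ observations. With probability at least $1-\alpha$, all stored values have error at most $\nu$. By Remark 1, the output is then an $\varepsilon$-solution.

The total number of observations is $\widetilde O(1+\sigma^2/\varepsilon^2)$. Up to logarithms, this is the number already needed to distinguish two linear functions of one variable with slopes of order $\pm\varepsilon$.

## 7. Conclusion

In fixed dimension, a convex function can be minimized in a polylogarithmic number of comparisons without knowing the coordinates in which it is convex. It suffices that the unknown change of variables has bounded distortion. The cost of not knowing the coordinates is exactly the passage from $\log(1/\varepsilon)$ to $\log^d(1/\varepsilon)$, and derivatives do not reduce it. Without a bound on the distortion, the complexity is polynomial in $1/\varepsilon$ already on a square.

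These results concern oracle complexity. The constant in Theorem 1 is large, and we make no claim about practical running time. Remarks 4 and 5 show that the dependence on $d$ must be exponential and the dependence on $\kappa$ at least polynomial, but the upper and lower bounds do not match in these parameters.

Two further questions remain open. The first is the exact power of $1/\varepsilon$ under condition (15) when $d\ge3$. The second concerns maps that act on each variable separately, which are the maps tolerated by the halving scheme of [1]. The maps in Theorem 2 are not of this kind, and we do not know whether the exponent must grow with $d$ for that class when exact values are available.
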